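\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\textbf{The Necessity of Quantile Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an assumption weaker than statistical independence allow monotonic selection on unobservables and still point identify something? Quantile independence identifies a quantile, but Masten and Poirier showed that it excludes monotonic selection. I show that this trade-off is unavoidable for every exogeneity assumption that does not depend on the scale of the unobservable and that survives partial randomization of treatment. For each such assumption I determine all point identified features of the counterfactual outcome distribution, among continuous functionals and their pointwise limits. They are exactly the features identified by the quantile independence conditions the assumption implies, together with its symmetries between quantile intervals. Thus an assumption identifies something if and only if it implies quantile independence, and every parameter has a unique weakest identifying assumption. I call this family of conditions linked quantile independence. Its members are also the only scale-free independence concepts that obey the decomposition and contraction rules and are closed under limits. Finally, I prove a necessity result for the binary response model with bounded regressors. The main tool is a classification of the closed groups of interval homeomorphisms generated by line segments.
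\end{abstract}

\section{Introduction}

Econometricians weaken statistical independence in two ways. Some assumptions, like quantile independence, preserve point identification of a chosen parameter. Others, like those used in sensitivity analysis, permit familiar forms of selection but deliver only bounds. Masten and Poirier (2018b) found a cost of the first route. Quantile independence constrains averages of the probability of treatment given the unobservable, and these constraints fail whenever that probability is monotonic and not constant. Yet monotonic selection, as when abler people are more likely to attend college, is the usual reason to doubt independence. When they removed the offending constraint, point identification went with it. Is this a defect of one assumption, which a better assumption might repair? Or is it the price of point identification itself?

In this paper I answer that question for all \emph{ordinal exogeneity assumptions}. These are the assumptions which restrict only the dependence between treatment and the rank of the unobservable, and which remain true if a random part of the population has its treatment reassigned by a coin toss. They need not be convex, closed, or defined by moment conditions.

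Section \ref{sec:char} gives the main result. Each ordinal exogeneity assumption implies quantile independence at some closed set of quantiles. It may also force the probability of treatment to have the same shape on two of the intervals between those quantiles, as conditional symmetry does. I call such a combination of restrictions \emph{linked quantile independence}. In the potential outcomes model, an assumption point identifies exactly the same regular parameters as the linked quantile independence condition it implies. Whatever else it says can only narrow bounds. In particular, if it allows a single non-constant monotonic selection rule, however mild, then it point identifies no non-constant regular parameter.

Section \ref{sec:rules} reaches the same family without reference to identification. I ask which ordinal relations can be manipulated like independence, when treatments are coarsened or assigned in stages. Under a continuity condition, the answer is again exactly the linked quantile independence conditions. Such a relation cannot allow monotonic selection without allowing everything.

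Section \ref{sec:binary} takes up a question from the conclusion of Masten and Poirier (2018b): How important is their average value constraint for point identification in discrete response models? For binary response with bounded regressors, I show that no convex ordinal assumption which treats the two directions of selection alike can do without it.

\subsection*{Related Literature}

The closest work is Masten and Poirier (2018b) and its published successor, Masten and Poirier (2023). I use their approach of describing an assumption by its latent propensity scores. They characterize quantile independence, show that it and mean independence exclude monotonic selection, and compare identified sets under quantile independence and one weaker assumption. Manski (1988) and Powell (1994) compare the standard stochastic restrictions. That quantile independence \emph{suffices} for point identification is well known (Manski 1985, Chesher 2003). Bounds under particular relaxations of independence are studied by Tan (2006), Masten and Poirier (2016, 2018a), Dorn and Guo (2023), and Masten, Poirier, and Ren (2025), among others. These papers study specified assumptions or families of assumptions. I know of no earlier characterization that covers all ordinal ones. Breunig (2026) obtains point identification from a restriction that links selection across covariate values. Such restrictions are outside my setting.

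Invariance to transformations of the outcome is used as a criterion for assumptions by Imbens (2004) and Roth and Sant'Anna (2023). Chambers (2009) and Fadina, Liu, and Wang (2023) characterize quantiles among real-valued functionals that commute with increasing transformations. I require invariance of the assumption but not of the parameter, and parameters other than quantiles then appear. The rules in section \ref{sec:rules} are among those of Dawid (1979).

Mathematically, the nearest result is Giblin and Markovic's (2006) classification of the closed transitive groups of circle homeomorphisms that contain a non-constant path. Like them, I argue by induction on the number of points that can be moved independently. The groups here act on infinitely many intervals at once, so one must also find every way in which these actions can be tied together. I do not use their theorem. One step uses the classical construction of a binary operation from a three-web (see Acz\'el 1965). The proof for section \ref{sec:rules} uses the concavity and separation arguments familiar from Blackwell (1953) and Aumann and Maschler (1995).

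\section{Characterizing Point Identification}\label{sec:char}

Let $V$ be a scalar unobservable with a continuous cdf, and let $U=F_V(V)\sim\text{Unif}[0,1]$ be its rank. Let $X$ be an observed treatment. Covariates are omitted; the results apply within a covariate cell.

\subsection{A Class of Exogeneity Assumptions}

For binary $X$, the \emph{latent propensity score} is $p(u)=\Prob(X=1\mid U=u)$. Scores that agree almost everywhere are treated as equal. An assumption that is unaffected by strictly increasing transformations of $V$ is a restriction on $p$.

\begin{definition}\label{def:assumption}
An \emph{ordinal exogeneity assumption} is a nonempty set $\cE$ of measurable functions $p:[0,1]\to[0,1]$ such that
\begin{equation}\label{eq:stable}
p\in\cE \quad\Longrightarrow\quad \lambda p+(1-\lambda)r\in\cE \quad\text{for all constants } \lambda,r\in[0,1].
\end{equation}
\end{definition}

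The score in \eqref{eq:stable} arises when a random fraction $1-\lambda$ of the population is reassigned by a coin with success probability $r$. So \eqref{eq:stable} asks that a claim of exogeneity not be destroyed by randomization. It holds for quantile independence, monotonicity of $p$, zero rank correlation, upper bounds on mutual information, the marginal sensitivity model of Tan (2006), and the $c$-dependence of Masten and Poirier (2018a). It also holds for their $\cU$-independence, which says that $p(u)=\Prob(X=1)$ on a set $\cU$.

Write
\[
\pi_p=\int_0^1p(u)\,du \qquad\text{and}\qquad H_p(u)=\int_0^u\big(p(v)-\pi_p\big)\,dv.
\]
Let $\id$ be the identity map on $[0,1]$. When $0<\pi_p<1$, Bayes' rule shows that the conditional cdfs $\varphi_x(u)=\Prob(U\le u\mid X=x)$ are
\begin{equation}\label{eq:bayes}
\varphi_1=\id+\frac{H_p}{\pi_p} \qquad\text{and}\qquad \varphi_0=\id-\frac{H_p}{1-\pi_p}.
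\end{equation}
Hence quantile independence holds at $\tau$ if and only if $H_p(\tau)=0$. This is the average value constraint of Masten and Poirier (2018b).

The next definition adds one ingredient to their notion of $\cT$-independence. It is stated for any finitely supported $X$, for later use.

\begin{definition}\label{def:pattern}
A \emph{pattern} is a pair $\cS=(\cT,\cL)$ of the following kind. $\cT$ is a closed subset of $[0,1]$ containing $0$ and $1$. The components of $[0,1]\setminus\cT$ are called \emph{gaps}. $\cL$ is a set of affine bijections between gaps, called \emph{links}. It is closed under inverses and composition, contains the identity map of each gap, and contains no other map from a gap to itself.

Say $V$ is \emph{$\cS$-independent} of $X$ if, for each $x$ in the support of $X$,
\begin{enumerate}
\item $\Prob(U\le\tau\mid X=x)=\tau$ for all $\tau\in\cT$, and
\item $\Prob(X=x\mid U=A(u))=\Prob(X=x\mid U=u)$ for each link $A:I\to J$ and almost all $u\in I$.
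\end{enumerate}
Such conditions are called \emph{linked quantile independence} conditions.
\end{definition}

The case $\cT=[0,1]$ is statistical independence. If $\cT=\{0,1\}$ there is one gap, the only link is the identity, and nothing is assumed. Now let $\cT=\{0,0.5,1\}$. With only identity links we get median independence. Linking the two gaps by $A(u)=1-u$ says that $U$ is symmetric about $0.5$ given $X$, which is the ordinal content of conditional symmetry. Linking them by $A(u)=u+0.5$ says instead that selection above the median repeats selection below it.

Every assumption $\cE$ has a pattern $\cS(\cE)=(\cT(\cE),\cL(\cE))$. Here
\[
\cT(\cE)=\{\tau\in[0,1]: H_p(\tau)=0 \text{ for all } p\in\cE\},
\]
and $\cL(\cE)$ consists of the affine bijections $A$ between gaps of $\cT(\cE)$ such that $p\circ A=p$ almost everywhere on the domain of $A$, for all $p\in\cE$. By construction, $\cE$ implies $\cS(\cE)$-independence. It is usually much stronger. For example, $c$-dependence says $|p-\pi_p|\le c$. For small $c>0$ this is close to independence, but its pattern has $\cT=\{0,1\}$.

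\subsection{The Potential Outcomes Model}

Let $X$ be binary and let $Y_0,Y_1$ be potential outcomes. The distribution of $(Y,X)$ is observed, where $Y=XY_1+(1-X)Y_0$. Fix a non-degenerate closed interval, possibly unbounded. Let $\cF$ be the set of continuous cdfs whose support is that interval, with the sup norm. Let $Q_F$ be the quantile function of $F\in\cF$.

\medskip\noindent\textbf{Assumption A1.} $\Prob(X=1)\in(0,1)$, and $F_{Y_x\mid X=x'}\in\cF$ for $x,x'\in\{0,1\}$.\medskip

A \emph{structure} is a joint distribution of $(Y_0,Y_1,X)$ that satisfies A1 and for which the latent propensity score of $V=Y_0$ lies in $\cE$. A parameter is \emph{point identified} if it has the same value in any two structures with the same distribution of $(Y,X)$.

Effects on the treated have the form $\theta(F_{Y_1\mid X=1})-\theta(F_{Y_0\mid X=1})$, and only the second term is in question. I therefore study $\theta(F_{Y_0\mid X=1})$, along with its population counterpart $\theta(F_{Y_0})$. Call a map $\theta$ from $\cF$ to a metric space \emph{regular} if it is a pointwise limit of a sequence of continuous maps. This covers quantiles, probabilities of intervals, moments of a nonnegative outcome (allowing the value $\infty$), and the Lorenz curve of a bounded nonnegative outcome. It covers every real parameter with a sequence of estimators that are continuous in the sample and consistent on $\cF$.\footnote{If $\hat\theta_n$ is such a sequence, the maps $F\mapsto\tan(\Exp_F\arctan\hat\theta_n)$ are continuous and converge to $\theta$.} No monotonicity, linearity, or equivariance of $\theta$ is required.

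\subsection{The Characterization Result}

For a pattern $\cS$ and $F\in\cF$, define
\[
m_\cS(F)=\Big(\big(Q_F(\tau)\big)_{\tau\in\cT},\ \big(Q_F\circ A\circ F\big)_{A\in\cL}\Big).
\]
The first component lists the quantiles in $\cT$. For a link $A:I\to J$, the function $Q_F\circ A\circ F$ is defined on $Q_F(I)$ and records which outcome values have linked ranks. For $A(u)=1-u$ it is equivalent to the symmetry function of Doksum (1975).

\begin{theorem}[Identification characterization]\label{thm:main}
Let $\cE$ be an ordinal exogeneity assumption with pattern $\cS=\cS(\cE)$. Let $\theta$ be regular. The following are equivalent.
\begin{enumerate}
\item $\theta(F_{Y_0\mid X=1})$ is point identified under $\cE$.
\item $\theta(F_{Y_0})$ is point identified under $\cE$.
\item $\theta(F)$ depends on $F\in\cF$ only through $m_\cS(F)$.
\end{enumerate}
When they hold, both parameters equal $\theta(F_{Y\mid X=0})$.
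\end{theorem}

All proofs are in appendix \ref{sec:proofs}. When the three statements hold, say that $\cE$ \emph{identifies} $\theta$.

The substance of the theorem is that the third statement is necessary. The identified set for the counterfactual cdf may be very small. If $\cE$ consists of one score and its partial randomizations, it is a one-dimensional curve in $\cF$, and it might seem easy to find a parameter that is constant along such curves. But each possible distribution of the data gives a curve, and the curves intersect. An identified parameter must be constant along every chain of them. Appendix \ref{sec:group} shows that the chains starting from $F$ come arbitrarily close to every cdf with the same value of $m_\cS$.

\begin{corollary}\label{cor:necessity}
An ordinal exogeneity assumption identifies some non-constant regular $\theta$ if and only if it implies quantile independence at some $\tau\in(0,1)$. If it contains a weakly monotonic score that is not almost everywhere constant, it identifies no non-constant regular $\theta$.
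\end{corollary}

Monotonic selection shifts the distribution of $Y_0$, so it is no surprise that measures of location are lost. Corollary \ref{cor:necessity} says that measures of spread, skewness, inequality, and every other regular feature are lost as well. This negative conclusion carries over to any model that contains the present one. An example is an instrumental variable model that imposes $\cE$ on a binary instrument and does not exclude perfect compliance.

The theorem also solves the reverse problem of choosing an assumption for a given parameter.

\begin{corollary}\label{cor:weakest}
For each regular $\theta$, one of the ordinal exogeneity assumptions that identify $\theta$ contains all the others. It is $\cS$-independence for a unique pattern $\cS$.
\end{corollary}

For the $\tau$-quantile, this weakest assumption is quantile independence at $\tau$. For the mean of a bounded outcome it is statistical independence.\footnote{Replacing $F$ by $g\circ F$ changes the mean by $\int[F(y)-g(F(y))]\,dy$. For continuous $g$, this vanishes for all $F\in\cF$ only if $g=\id$.}

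One might hope to do better by restricting the two potential outcomes jointly and studying a contrast between them. Let $p^x$ be the latent propensity score of $Y_x$. A \emph{joint assumption} is a nonempty set of pairs $(p^0,p^1)$ with $\pi_{p^0}=\pi_{p^1}$ that is closed under applying the same partial randomization \eqref{eq:stable} to both scores. The rank similarity condition $p^0=p^1$ is an example. Structures and point identification are defined as before.

\begin{corollary}\label{cor:joint}
Let $\cS_0$ and $\cS_1$ be the patterns of the two coordinate projections of a joint assumption. Let $\theta$ be regular on $\cF\times\cF$. Then $\theta(F_{Y_0},F_{Y_1})$ is point identified if and only if it is a function of $m_{\cS_0}(F_{Y_0})$ and $m_{\cS_1}(F_{Y_1})$.
\end{corollary}

\subsection{Ordinal Exogeneity versus Other Restrictions}

None of the conditions of theorem \ref{thm:main} can be dropped. First, mean independence identifies the mean without implying any quantile independence condition. It is not ordinal.

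Second, suppose $1-F_{Y_0\mid X=1}=(1-F_{Y_0\mid X=0})^\gamma$ for an unknown $\gamma>0$. This proportional hazards assumption is ordinal and allows monotonic selection. It identifies the ratio of the cumulative hazards of $F_{Y_0\mid X=1}$ at two points. But it violates \eqref{eq:stable}: it specifies the form of selection, and that form is destroyed by partial randomization.

Third, for outcomes with support $[0,\infty)$, the marginal sensitivity model identifies whether $\Exp(Y_0)$ is finite. This parameter is a pointwise limit of regular parameters, but it is not regular.

Finally, point identification here means identification at every distribution of the data. Under $\cU$-independence on an interval, $F_{Y_0}(y_2)-F_{Y_0}(y_1)$ is determined by those data which force the ranks of $y_1$ and $y_2$ to lie in that interval. It is not determined in general.

\section{Multi-valued Treatments and the Rules of Independence}\label{sec:rules}

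An exogeneity concept is also used to reason about treatments that are recoded or assigned in stages. In this section I characterize the concepts that support such reasoning. No outcome model or parameter is involved.

An \emph{ordinal independence concept} is a relation $V\perp_* X$ between a scalar $V$ with a continuous cdf and a finitely supported $X$, which depends only on the joint distribution of $(F_V(V),X)$. Consider four rules.

\begin{enumerate}
\item[B1.] (Independence) If $V$ and $X$ are statistically independent, then $V\perp_*X$.
\item[B2.] (Decomposition) If $V\perp_*X$, then $V\perp_*f(X)$ for every function $f$.
\item[B3.] (Contraction) If $V\perp_*X$, and $V\perp_*Z$ under $\Prob(\cdot\mid X=x)$ for each $x$ in the support of $X$, then $V\perp_*(X,Z)$.
\item[B4.] (Continuity) For each finite set of values for $X$, the distributions of $(F_V(V),X)$ with $V\perp_*X$ form a closed set under convergence in distribution.
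\end{enumerate}

B2 says that discarding information about an exogenous treatment leaves it exogenous. B3 says that a two-stage treatment is exogenous if the first stage is, and if the second stage is exogenous within each group created by the first. Ranks are recomputed within each group.

\begin{theorem}[Axiomatic characterization]\label{thm:axioms}
An ordinal independence concept satisfies B1--B4 if and only if it is $\cS$-independence for some pattern $\cS$. The pattern is unique.
\end{theorem}

Thus the family found in section \ref{sec:char} is the complete list of such concepts. It consists of quantile independence conditions, supplemented by reflections and repetitions of the selection rule across quantile intervals.

\begin{corollary}\label{cor:impossible}
Suppose an ordinal independence concept satisfies B1--B4. Suppose $V\perp_*X$ for one binary $X$ whose latent propensity score is weakly monotonic and not almost everywhere constant. Then $V\perp_*X$ for all $V$ and $X$.
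\end{corollary}

So a concept that allows monotonic selection and has any content, even enough to narrow a bound, must give up one of the four rules. Bounds on the strength of selection typically give up B3, because selection accumulates across stages.

\section{The Average Value Constraint in Binary Response Models}\label{sec:binary}

Now let $X\in\R^d$ with $d\ge2$, and let
\[
Y=\mathbf{1}(V\le X'\beta),\qquad \|\beta\|=1.
\]
The cdf of $V$ is unknown, continuous, and strictly increasing on $\R$. It absorbs the intercept. Say $(V,X)$ satisfies $\cE$ if the function $u\mapsto\Prob(X\in B\mid U=u)$ lies in $\cE$ for every Borel set $B$.

\begin{theorem}\label{thm:binary}
Let $\cE$ be a convex ordinal exogeneity assumption such that $p\in\cE$ implies $1-p\in\cE$. Suppose the support of $X$ is compact and convex with nonempty interior. Suppose the data are generated with $V$ independent of $X$, but only $\cE$ is assumed. Let $R=\{F_V(x'\beta):x\in\operatorname{supp}(X)\}$ be the range of choice probabilities.
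\begin{enumerate}
\item If $\cT(\cE)$ meets the interior of $R$, the identified set for $\beta$ is a singleton.
\item If $\cT(\cE)$ does not meet $R$, the identified set contains every unit vector near $\beta$.
\end{enumerate}
\end{theorem}

Part 1 is the argument of Manski (1985, 1988), included for comparison. Part 2 is the new converse. For example, impose $\cU$-independence on $[\delta,1-\delta]$. This allows monotonic scores, so $\cT(\cE)=\{0,1\}$. Then $\beta$ is not even locally identified, however small $\delta>0$ is and even if the data come from a probit model. One average value constraint, at a quantile interior to $R$, restores point identification.

\section{Conclusion}

Masten and Poirier (2018b) advise researchers who use quantile independence to defend non-monotonic selection. The results here show that, among ordinal exogeneity assumptions, this burden cannot be avoided by switching assumptions. Any such assumption that point identifies a non-constant regular feature of the counterfactual distribution already implies quantile independence. The same is true of any nontrivial concept that obeys B1--B4. Within this model, a researcher who wants to allow monotonic selection must accept bounds for some data, rely on a particular scale for the outcome, or assume a form of selection that partial randomization would destroy.

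I have considered scalar unobservables and invariance to all increasing transformations. It would be useful to have similar results for vector unobservables. It would also be useful to study assumptions that are invariant only to changes of location and scale, a class that includes mean independence.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Acz\'el, J. (1965): ``Quasigroups, Nets, and Nomograms,'' \emph{Advances in Mathematics}, 1, 383--450.

Aumann, R. J. and M. Maschler (1995): \emph{Repeated Games with Incomplete Information}, MIT Press.

Blackwell, D. (1953): ``Equivalent Comparisons of Experiments,'' \emph{Annals of Mathematical Statistics}, 24, 265--272.

Breunig, C. (2026): ``Unconfoundedness as an Information Constraint,'' arXiv:2611.03550.

Chambers, C. P. (2009): ``An Axiomatization of Quantiles on the Domain of Distribution Functions,'' \emph{Mathematical Finance}, 19, 335--342.

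Chesher, A. (2003): ``Identification in Nonseparable Models,'' \emph{Econometrica}, 71, 1405--1441.

Dawid, A. P. (1979): ``Conditional Independence in Statistical Theory,'' \emph{Journal of the Royal Statistical Society, Series B}, 41, 1--31.

Doksum, K. A. (1975): ``Measures of Location and Asymmetry,'' \emph{Scandinavian Journal of Statistics}, 2, 11--22.

Dorn, J. and K. Guo (2023): ``Sharp Sensitivity Analysis for Inverse Propensity Weighting via Quantile Balancing,'' \emph{Journal of the American Statistical Association}, 118, 2645--2657.

Fadina, T., P. Liu, and R. Wang (2023): ``One Axiom to Rule Them All: A Minimalist Axiomatization of Quantiles,'' \emph{SIAM Journal on Financial Mathematics}, 14, 644--662.

Giblin, J. and V. Markovic (2006): ``Classification of Continuously Transitive Circle Groups,'' \emph{Geometry \& Topology}, 10, 1319--1346.

Imbens, G. W. (2004): ``Nonparametric Estimation of Average Treatment Effects under Exogeneity: A Review,'' \emph{Review of Economics and Statistics}, 86, 4--29.

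Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.

Manski, C. F. (1988): ``Identification of Binary Response Models,'' \emph{Journal of the American Statistical Association}, 83, 729--738.

Masten, M. A. and A. Poirier (2016): ``Partial Independence in Nonseparable Models,'' cemmap working paper CWP26/16.

Masten, M. A. and A. Poirier (2018a): ``Identification of Treatment Effects under Conditional Partial Independence,'' \emph{Econometrica}, 86, 317--351.

Masten, M. A. and A. Poirier (2018b): ``Interpreting Quantile Independence,'' arXiv:1804.10957.

Masten, M. A. and A. Poirier (2023): ``Choosing Exogeneity Assumptions in Potential Outcome Models,'' \emph{Econometrics Journal}, 26, 327--349.

Masten, M. A., A. Poirier, and M. Ren (2025): ``A General Approach to Relaxing Unconfoundedness,'' arXiv:2501.15400.

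Munkres, J. R. (2000): \emph{Topology}, 2nd ed., Prentice Hall.

Powell, J. L. (1994): ``Estimation of Semiparametric Models,'' \emph{Handbook of Econometrics}, 4, 2443--2521.

Roth, J. and P. H. C. Sant'Anna (2023): ``When Is Parallel Trends Sensitive to Functional Form?'' \emph{Econometrica}, 91, 737--747.

Steenrod, N. (1951): \emph{The Topology of Fibre Bundles}, Princeton University Press.

Tan, Z. (2006): ``A Distributional Approach for Causal Inference Using Propensity Scores,'' \emph{Journal of the American Statistical Association}, 101, 1619--1637.
\par\endgroup

\appendix

\section{The Group Generated by an Assumption}\label{sec:group}

Theorems \ref{thm:main} and \ref{thm:axioms} rest on one result about increasing homeomorphisms of $[0,1]$. These maps form a topological group under composition and uniform convergence. Functions on $[0,1]$ are applied to vectors coordinate by coordinate.

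Say a continuous nondecreasing $\varphi:[0,1]\to[0,1]$ \emph{respects} a pattern $\cS$ if it fixes each point of $\cT$ and $\varphi\circ A=A\circ\varphi$ on $I$ for each link $A:I\to J$. Here $A$ is extended to the closure of $I$. Let $\cG_\cS$ be the set of increasing homeomorphisms that respect $\cS$. It is a closed group.

Let $\cH$ be a nonempty set of functions on $[0,1]$, each of which vanishes at $0$ and $1$ and has Lipschitz constant less than one. The \emph{pattern of $\cH$} is defined as follows. $\cT$ is the set of common zeros of $\cH$. The links are the affine bijections $A:I\to J$ between gaps such that
\begin{equation}\label{eq:link}
H\circ A=A'\,H \quad\text{on $I$, for all } H\in\cH,
\end{equation}
where $A'$ is the slope of $A$. Let $\cG$ be the group generated by the maps
\begin{equation}\label{eq:generators}
(\id+sH)\circ(\id+s'H)^{-1},\qquad H\in\cH,\quad s,s'\in(0,1).
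\end{equation}

Being linked is an equivalence relation on gaps. Choose one gap from each class, and let $\Omega$ be the union of the chosen gaps. An \emph{$n$-cell} is a nonempty set of the form
\[
C=\{z\in I_1\times\cdots\times I_n: z_1<\cdots<z_n\},
\]
where $I_1,\ldots,I_n$ are chosen gaps, not necessarily distinct. Cells are open and convex.

\begin{proposition}\label{prop:group}
Let $\cS$ be the pattern of $\cH$. For any $n$ and any two points $y,z$ of the same $n$-cell, there is a $g\in\cG$ with $g(y)=z$. Moreover, $\cG$ is a dense subgroup of $\cG_\cS$.
\end{proposition}

For example, let $\cH$ consist of one function that is positive on $(0,1)$. Then compositions of the maps \eqref{eq:generators} can match any increasing homeomorphism exactly on any finite set. No smoothness beyond the Lipschitz condition is assumed. This matters because latent propensity scores are only measurable.

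\section{Proofs}\label{sec:proofs}

\subsection*{Proofs for section \ref{sec:char}}

\begin{lemma}\label{lem:basic}\hfill
\begin{enumerate}
\item $V$ is $\cS$-independent of $X$ if and only if each conditional cdf $\varphi_x$ respects $\cS$.
\item The pattern of any $\cH$ satisfies definition \ref{def:pattern}. The patterns of $\{H_p:p\in\cE\}$ and of $\{-H_p:p\in\cE\}$ both equal $\cS(\cE)$.
\item For binary $X$, $\cS$-independence is an ordinal exogeneity assumption whose pattern is $\cS$.
\item For $F,\tilde F\in\cF$, $m_\cS(\tilde F)=m_\cS(F)$ if and only if $\tilde F=g\circ F$ for some $g\in\cG_\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:basic}]
Let $H$ be Lipschitz and zero on $\cT$, and let $A:I\to J$ be an affine bijection between gaps. The function $H\circ A-A'H$ vanishes at the endpoints of $I$ and has derivative $A'(H'\circ A-H')$. So $H'\circ A=H'$ almost everywhere on $I$ if and only if $H\circ A=A'H$ on $I$. When $\id+H$ is nondecreasing, this says that $\id+H$ commutes with $A$. Taking $H=\varphi_x-\id$ gives part 1. Taking $H=\pm H_p$ gives the second claim in part 2.

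Condition \eqref{eq:link} holds for identity maps and is preserved by inverses and composition. The only other affine bijection from a gap to itself is the reflection. If it satisfied \eqref{eq:link}, every $H\in\cH$ would vanish at the midpoint of the gap, which is impossible. This completes part 2.

For part 3, condition \eqref{eq:stable} is immediate. Fix a gap $I=(a,b)$ and let $H(u)=\frac12\min\{u-a,b-u\}$ on $I$. There is exactly one link from $I$ to each gap in its class. Extend $H$ to those gaps by \eqref{eq:link}, and set $H=0$ elsewhere. Then $H$ is $\frac12$-Lipschitz, and $p=\frac12+H'$ is an $\cS$-independent score with $H_p=H$. This $H$ is nonzero exactly on the gaps linked to $I$. Hence the pattern of $\cS$-independence has the same set $\cT$ and has no links between different classes. It contains $\cL$, and a pattern has at most one link from one gap to another. So it equals $\cS$.

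For part 4, $g=\tilde F\circ Q_F$ is an increasing homeomorphism of $[0,1]$ with $\tilde F=g\circ F$ and $Q_{\tilde F}=Q_F\circ g^{-1}$. The quantiles agree on $\cT$ if and only if $g$ fixes $\cT$ pointwise. In that case $Q_{\tilde F}\circ A\circ\tilde F=Q_F\circ(g^{-1}\circ A\circ g)\circ F$. This equals $Q_F\circ A\circ F$ if and only if $g$ commutes with $A$.
\end{proof}

\begin{lemma}\label{lem:invariance}
Let $\cS$ be the pattern of $\cH$ and let $\theta$ be regular. Suppose that, for each $F\in\cF$ and $H\in\cH$, the value $\theta((\id+tH)\circ F)$ does not depend on $t\in(0,1)$. Then $\theta$ is a function of $m_\cS$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:invariance}]
Apply the hypothesis to $(\id+s'H)^{-1}\circ F$. This gives $\theta(g\circ F)=\theta(F)$ for each generator $g$ in \eqref{eq:generators} and all $F\in\cF$. Hence the same holds for all $g\in\cG$.

Fix $F$ and define $\vartheta(g)=\theta(g\circ F)$ on $\cG_\cS$. The metric $\|g-h\|_\infty+\|g^{-1}-h^{-1}\|_\infty$ induces the topology of $\cG_\cS$ and is complete. A pointwise limit of continuous maps from a nonempty complete metric space to a metric space has a point of continuity (Munkres 2000, theorem 48.5). Let $g_0$ be such a point for $\vartheta$. For any $g\in\cG_\cS$, $\vartheta$ is constant on the coset $\cG g$, which is dense in $\cG_\cS$ by proposition \ref{prop:group}. So $\vartheta(g)=\vartheta(g_0)$. Thus $\vartheta$ is constant, and lemma \ref{lem:basic}.4 gives the result.
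\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Suppose statement 3 holds. In any structure $F_{Y_0\mid X=x}=\varphi_x\circ F_{Y_0}$, and $\varphi_x\in\cG_\cS$ by A1 and lemma \ref{lem:basic}.1. By lemma \ref{lem:basic}.4, $m_\cS$ takes the same value at $F_{Y_0}$, $F_{Y_0\mid X=1}$, and $F_{Y\mid X=0}$. This gives statements 1 and 2 and the final claim.

For the converse, first note that
\begin{equation}\label{eq:dilute}
\pi+\lambda(p-\pi_p)\in\cE \qquad\text{whenever } p\in\cE \text{ and } 0\le\lambda\le\min\{\pi,1-\pi\}.
\end{equation}
This is \eqref{eq:stable} with $r=(\pi-\lambda\pi_p)/(1-\lambda)\in[0,1]$. Next, each $H_p$ has Lipschitz constant less than one: the constant is at most $\max\{\pi_p,1-\pi_p\}$, and $H_p=0$ if $\pi_p\in\{0,1\}$.

Let $p\in\cE$, $F\in\cF$, and $s,t\in(0,1)$. Use \eqref{eq:dilute} with $\pi=t/(s+t)$ and $\lambda=st/(s+t)$, so that $\lambda/\pi=s$ and $\lambda/(1-\pi)=t$. By \eqref{eq:bayes}, there is a structure with
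\[
F_{Y_0}=F,\qquad F_{Y_0\mid X=1}=(\id+sH_p)\circ F,\qquad F_{Y_0\mid X=0}=(\id-tH_p)\circ F.
\]
The same data are produced by a structure in which $X$ is independent of $(Y_0,Y_1)$ and $Y_x$ has cdf $F_{Y\mid X=x}$. That structure is allowed, since $\cE$ contains all constant scores. Hence statement 1 implies
\[
\theta\big((\id-tH_p)\circ F\big)=\theta\big((\id+sH_p)\circ F\big),
\]
while statement 2 implies $\theta((\id-tH_p)\circ F)=\theta(F)$. In both cases the right side does not involve $t$. Lemma \ref{lem:invariance} with $\cH=\{-H_p:p\in\cE\}$ gives statement 3.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:necessity}]
If $\tau\in\cT(\cE)\cap(0,1)$, then $\cE$ identifies the $\tau$-quantile. If $\cT(\cE)=\{0,1\}$, the only link is the identity, so $m_\cS$ is constant on $\cF$. If $p$ is monotonic and not almost everywhere constant, then $H_p$ is convex or concave, vanishes at $0$ and $1$, and is not identically zero. So it has no zero in $(0,1)$.
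\end{proof}

\begin{proof}[Proof of corollary \ref{cor:weakest}]
Let $\cE^*$ be the union of all ordinal exogeneity assumptions that identify $\theta$. Independence is one of them, and unions preserve \eqref{eq:stable}. Every structure allowed by $\cE^*$ has $\theta(F_{Y_0})=\theta(F_{Y\mid X=0})$, so $\cE^*$ identifies $\theta$. Let $\cS=\cS(\cE^*)$. By theorem \ref{thm:main} and lemma \ref{lem:basic}.3, $\cS$-independence also identifies $\theta$, so it is contained in $\cE^*$. It contains $\cE^*$ by construction. Uniqueness follows from lemma \ref{lem:basic}.3.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:joint}]
Sufficiency follows from $m_{\cS_x}(F_{Y_x})=m_{\cS_x}(F_{Y\mid X=x})$. For necessity, take an allowed pair $(p^0,p^1)$. Apply the construction in the proof of theorem \ref{thm:main} to both scores, with $Y_0$ and $Y_1$ independent given $X$. Point identification gives
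\[
\theta\big((\id-tH_{p^0})\circ F,\ (\id+sH_{p^1})\circ\tilde F\big)=\theta(F,\tilde F)
\]
for all $F,\tilde F\in\cF$ and $s,t\in(0,1)$. For fixed $s$, the second argument on the left ranges over all of $\cF$ as $\tilde F$ does. So lemma \ref{lem:invariance} applies to the first argument of $\theta$, for each value of the second. It applies to the second argument in the same way. Changing one argument at a time gives the result.
\end{proof}

\subsection*{Proofs for section \ref{sec:rules}}

\begin{proof}[Proof of theorem \ref{thm:axioms}]
Describe a distribution of $(U,X)$ by the probabilities $\pi_x=\Prob(X=x)$ and the conditional cdfs $\varphi_x$. These cdfs are Lipschitz and satisfy $\sum_x\pi_x\varphi_x=\id$. Given $X=x$, the rank of $V$ is $\varphi_x(U)$. If this rank has cdf $\psi_{xz}$ given $(X,Z)=(x,z)$, then
\begin{equation}\label{eq:chain}
\Prob(U\le u\mid X=x,Z=z)=\psi_{xz}(\varphi_x(u)),
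\end{equation}
because the events $\{U\le u\}$ and $\{\varphi_x(U)\le\varphi_x(u)\}$ agree almost surely given $X=x$.

\medskip
($\Leftarrow$) The set of functions that respect $\cS$ contains $\id$. It is closed under convex combinations, composition, and pointwise convergence to a continuous limit. By lemma \ref{lem:basic}.1 and \eqref{eq:chain}, $\cS$-independence satisfies B1--B4. Uniqueness of $\cS$ follows from lemma \ref{lem:basic}.3.

\medskip
($\Rightarrow$) Call a distribution of $(U,X)$ \emph{admitted} if the relation holds for it.

\medskip
\textbf{Part 1.} We find $\cS$. Take an admitted $X$, and for each $x$ an admitted distribution with conditional treatment probabilities $q_{xz}(u)$. Draw $Z=z$ with probability $q_{xz}(\varphi_x(U))$ given $U$ and $X=x$. By B3, $(X,Z)$ is admitted, and its cdfs are given by \eqref{eq:chain}. Call this \emph{chaining}. By B1 and B2, two special cases follow. Mixtures of admitted distributions are admitted. Any finitely supported $Z$ that is independent of $U$ given an admitted $X$ is admitted.

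Let $\cM$ be the set of all conditional cdfs of admitted distributions. It contains $\id$, and it is closed under composition by chaining. It is also convex. To see this, take two cdfs $\varphi,\tilde\varphi$ belonging to values with probabilities $\pi,\tilde\pi>0$. Give these values the same label and mix the two distributions. The cdf for that label is
\[
\frac{\lambda\pi\varphi+(1-\lambda)\tilde\pi\tilde\varphi}{\lambda\pi+(1-\lambda)\tilde\pi},
\]
which traces out the segment from $\tilde\varphi$ to $\varphi$.

Let $\cH$ be the set of $H$ with Lipschitz constant less than one such that an admitted distribution has two equally likely values with cdfs $\id+H$ and $\id-H$. Then $\cH$ contains $0$, is symmetric, and is convex. So its linear span consists of the positive multiples of its elements. Given an admitted $X$ and a value $x$, draw a binary $Z$ with
\[
\Prob(Z=1\mid U,X)=\tfrac12+\tfrac12\big(\mathbf 1(X=x)-\pi_x\big).
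\]
This $Z$ is admitted, has mean $\frac12$, and has cdfs $\id\pm\pi_x(\varphi_x-\id)$. The function $\pi_x(\varphi_x-\id)$ is $H_p$ for the score $p$ of $\mathbf 1(X=x)$, so it lies in $\cH$. Thus
\begin{equation}\label{eq:span}
\cM\subseteq\id+\operatorname{span}(\cH).
\end{equation}
Let $\cS$ be the pattern of $\cH$. By \eqref{eq:span}, every admitted distribution is $\cS$-independent. It remains to show that every $\cS$-independent distribution is admitted. If $\cT=[0,1]$ this is B1, so assume $\Omega\neq\emptyset$.

\medskip
\textbf{Part 2.} We show that $\{H(z):H\in\cH\}$ spans $\R^n$ for each $z$ in an $n$-cell $C$. Let $\cK$ be the closure of $\{\varphi(z):\varphi\in\cM\}$. It is compact and convex, and every element of $\cM$ maps it into itself. This includes $\id+tH$ for $H\in\cH$ and $|t|\le1$.

In fact $\id+tH$ maps $\cK$ onto itself. Let $q\in\cK$, and let $\Pi$ be the Euclidean projection onto $\cK$. By Brouwer's theorem there is a $k\in\cK$ with $k=\Pi(q-tH(k))$. Then $e=q-tH(k)-k$ satisfies $e\cdot(k'-k)\le0$ for all $k'\in\cK$. Taking $k'=k\pm H(k)$ gives $e\cdot H(k)=0$. Taking $k'=q$ then gives $\|e\|^2\le0$. So $q=k+tH(k)$.

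It follows that $\cK$ is invariant under the group $\cG$ generated by \eqref{eq:generators}. By proposition \ref{prop:group}, $\cK$ contains the open set $C$. The claim follows from \eqref{eq:span}.

\medskip
\textbf{Part 3.} Let $w:\R^n\to\R$ be Lipschitz. For $z\in[0,1]^n$ define
\[
v(z)=\sup\sum_x\pi_x\,w(\varphi_x(z)),
\]
where the supremum is over all admitted distributions. We show that $v$ is concave on the closure of each $n$-cell $C$. First, $v$ is Lipschitz, since $\sum_x\pi_x|\varphi_x(a)-\varphi_x(b)|=|a-b|$. Chaining gives
\[
v(z)\ge\tfrac12v\big(z+H(z)\big)+\tfrac12v\big(z-H(z)\big)\qquad\text{for all } H\in\cH.
\]
By part 2, for each $z\in C$ and each direction $\xi$, it follows that $v(z)\ge\frac12v(z+t\xi)+\frac12v(z-t\xi)$ for all small $t>0$. Suppose $v$ fell below its chord on some segment in $C$. Then this inequality would fail at the first point of the segment where $v$ minus the chord is smallest. So $v$ is concave on $C$, and hence on its closure.

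Now let $(\pi_x^*,\varphi_x^*)_{x\in\mathcal X}$ be any $\cS$-independent distribution, and let $y\in C$. The points $\varphi_x^*(y)$ lie in the closure of $C$ and have mean $y$. Since $v\ge w$ by B1, concavity gives
\begin{equation}\label{eq:value}
\sum_x\pi_x^*\,w(\varphi_x^*(y))\le v(y).
\end{equation}

\medskip
\textbf{Part 4.} We show that this distribution is a limit of admitted ones. Fix $y\in C$. To each distribution with values in $\mathcal X$ attach the array of numbers $\Prob(X=x)$ and $\Prob(U\le y_i,X=x)$, for $x\in\mathcal X$ and $i\le n$. The arrays of admitted distributions form a convex set $D$. Any linear functional of the array has the form $\ell=\sum_x\pi_x\ell_x(\varphi_x(y))$, with each $\ell_x$ affine. Put $w=\max_x\ell_x$.

Take any admitted distribution, and relabel each of its values $x'$ by an $x\in\mathcal X$ that maximizes $\ell_x(\varphi_{x'}(y))$. The result is admitted by B2, and its value of $\ell$ is $\sum_{x'}\pi_{x'}w(\varphi_{x'}(y))$. Hence $\sup_D\ell\ge v(y)$. By \eqref{eq:value}, this is at least the value of $\ell$ at the array of $(\pi^*_x,\varphi^*_x)$. By the separating hyperplane theorem, that array lies in the closure of $D$.

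Any finite subset of $\Omega$, listed in increasing order, is a point of a cell. Let these subsets increase to a dense subset of $\Omega$. We obtain admitted distributions $\Prob_k$ with $\Prob_k(X=x)\to\pi_x^*$ and
\[
\Prob_k(U\le u,X=x)\to\pi^*_x\varphi^*_x(u)
\]
for $u$ in that dense set. These functions of $u$ are $1$-Lipschitz, so the convergence holds on $\Omega$. All the distributions are $\cS$-independent. Hence the convergence also holds on $\cT$ and on every gap linked to a chosen gap, and so on $[0,1]$. By B4, the limit is admitted.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:impossible}]
By theorem \ref{thm:axioms}, the concept is $\cS$-independence. As in the proof of corollary \ref{cor:necessity}, the monotonic score forces $\cT=\{0,1\}$.
\end{proof}

\subsection*{Proofs for section \ref{sec:binary}}

\begin{proof}[Proof of theorem \ref{thm:binary}]
Write $F=F_V$ and $P=F(X'\beta)$. The support of $P$ is the compact interval $R\subset(0,1)$.

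\medskip
\textbf{Part 1.} Let $\tau\in\cT(\cE)$ be interior to $R$, and let $q=F^{-1}(\tau)$. Suppose $(\tilde V,b)$ satisfies $\cE$ and generates the same data. Let $\tilde q$ be the $\tau$-quantile of $\tilde V$. Then $\Prob(\tilde V\le\tilde q\mid X)=\tau$ almost surely. So, almost surely, $X'\beta>q$ implies $X'b>\tilde q$, and $X'\beta<q$ implies $X'b<\tilde q$. The hyperplane $\{x'\beta=q\}$ passes through the interior of the support of $X$, and nonempty open subsets of the support have positive probability. Hence this hyperplane equals $\{x'b=\tilde q\}$, with the same orientation. Thus $b=\beta$.

\medskip
\textbf{Part 2.} By compactness there are $p_1,\ldots,p_m\in\cE$ such that the vector $H=(H_{p_1},\ldots,H_{p_m})'$ has no zero on $R$. By passing to a basis, we may assume its components are linearly independent on $R$. Then $N=H/\|H\|^2$ is continuous near $R$, and $\Exp[N(P)N(P)']$ is nonsingular. Choose a smooth $w:[0,1]\to\R^m$ that vanishes at $0$ and $1$ and is so close to $N$ on $R$ that $M=\Exp[N(P)w(P)']$ is nonsingular.

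For small $a\in\R^m$, $F_a=F+a'w(F)$ is a continuous and strictly increasing cdf. For small $a$ and unit vectors $b$ near $\beta$, define
\[
c_{a,b}(x)=\big(F(x'\beta)-F_a(x'b)\big)\,N\big(F_a(x'b)\big)
\qquad\text{and}\qquad
\Psi(a,b)=\Exp[c_{a,b}(X)].
\]
These are continuous, and $c_{a,b}\to0$ uniformly on the support of $X$ as $(a,b)\to(0,\beta)$. Also $\Psi(a,\beta)=-Ma+o(\|a\|)$. Choose $\rho>0$ so small that, for $\|a\|\le\rho$, we have $\|a+M^{-1}\Psi(a,\beta)\|\le\rho/2$ and each component of $c_{a,\beta}$ is bounded by $1/(2m)$. For $b$ near $\beta$, the same statements hold with bounds $\rho$ and $1/m$. By Brouwer's theorem, $a\mapsto a+M^{-1}\Psi(a,b)$ then has a fixed point. Fix such an $a$ and write $c=c_{a,b}$. We have $\Exp[c(X)]=0$.

Given $X=x$, draw $\tilde U$ from the cdf $\varphi_x(u)=u+c(x)'H(u)$. Its density $1+\sum_jc_j(x)(p_j(u)-\pi_{p_j})$ is nonnegative. Unconditionally $\tilde U$ is uniform, so $\tilde V=F_a^{-1}(\tilde U)$ has cdf $F_a$ and rank $\tilde U$. By the definition of $c$,
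\[
\Prob(\tilde V\le x'b\mid X=x)=\varphi_x\big(F_a(x'b)\big)=F(x'\beta).
\]
So $(\tilde V,b)$ generates the data. Finally, let $B$ be a Borel set, let $\pi=\Prob(X\in B)$, and let $\gamma_j=\Exp[c_j(X)\mathbf 1(X\in B)]$. Since $c_j(X)$ has mean zero, $m|\gamma_j|\le\min\{\pi,1-\pi\}$. Moreover,
\[
\Prob(X\in B\mid\tilde U=u)=\frac1m\sum_{j=1}^m\Big[\pi+m\gamma_j\big(p_j(u)-\pi_{p_j}\big)\Big].
\]
Each bracketed score lies in $\cE$ by \eqref{eq:dilute}, applied to $p_j$ or to $1-p_j$ according to the sign of $\gamma_j$. Their average lies in $\cE$ by convexity.
\end{proof}

\subsection*{Proofs for appendix \ref{sec:group}}

Each map $\id+sH$ with $H\in\cH$ and $s\in(0,1)$ is a homeomorphism that respects $\cS$. So $\cG\subseteq\cG_\cS$, and $\cG$ acts on each cell by homeomorphisms. Moving $s$ to $s'$ joins each generator to $\id$, so $\cG$ is path connected.

For $H\in\cH$ and $s\in(0,1)$, define the Lipschitz function
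\[
W_{H,s}=H\circ(\id+sH)^{-1}.
\]
It has the same zeros as $H$. Whenever $s+t\in(0,1)$,
\begin{equation}\label{eq:segment}
\id+tW_{H,s}=\big(\id+(s+t)H\big)\circ(\id+sH)^{-1}\in\cG.
\end{equation}

\begin{lemma}\label{lem:infinite}
For each gap $I$, the restrictions of the functions $W_{H,s}$ to $I$ span an infinite-dimensional space.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:infinite}]
Choose $H\in\cH$ that is not identically zero on $I$. It vanishes at the endpoints of $I$. For $k\ge1$, the substitution $r=u+sH(u)$ gives
\[
\mu_k(s)\equiv\int_I r^k\,W_{H,s}(r)\,dr=\int_I\big(u+sH(u)\big)^k\,H(u)\,\big(1+sH'(u)\big)\,du.
\]
This is a polynomial in $s$ of degree at most $k+1$. The coefficient of $s^{k+1}$ is $\int_IH^{k+1}H'\,du=0$. Integrating by parts, the coefficient of $s^k$ is
\[
\int_IH^{k+1}\,du+k\int_IuH^kH'\,du=\frac1{k+1}\int_IH^{k+1}\,du.
\]
This is positive for odd $k$. So $\mu_1,\mu_3,\mu_5,\ldots$ have distinct degrees and are linearly independent. Suppose we could write $W_{H,s}=\sum_{j=1}^Lc_j(s)e_j$ on $I$, for fixed continuous functions $e_1,\ldots,e_L$ in the span. Then every $\mu_k$ would lie in the span of $c_1,\ldots,c_L$, a contradiction.
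\end{proof}

A \emph{local section at $z$} is a continuous map $\sigma$ from a neighborhood of $z$ into $\cG$ such that $\sigma(z')$ sends $z$ to $z'$. If $z$ has a local section, so does $g(z)$ for each $g\in\cG$: use $z'\mapsto g\circ\sigma(g^{-1}(z'))\circ g^{-1}$. In that case the orbit of $z$ is open.

\begin{lemma}\label{lem:section}
Every cell contains a point with a local section.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:section}]
Let the cell have gaps $I_1,\ldots,I_n$, and let $\mathcal W$ be the span of all the $W_{H,s}$. We choose $z_i\in I_i$ in turn so that evaluations at these points are linearly independent on $\mathcal W$. The functions in $\mathcal W$ that vanish at the points already chosen have finite codimension. By lemma \ref{lem:infinite}, one of them is nonzero somewhere in the next gap, which gives the next point. The points are distinct. After sorting them within gaps, they form a point $z$ of the cell. There are functions $W_1,\ldots,W_n$ of the form $W_{H,s}$ such that the matrix $B=(W_j(z_i))_{i,j}$ is nonsingular.

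For small $t\in\R^n$, let $g_t=(\id+t_1W_1)\circ\cdots\circ(\id+t_nW_n)$. This lies in $\cG$ by \eqref{eq:segment}. Let $z^j(t)$ be the image of $z$ under the last $n-j$ factors. Then
\[
g_t(z)=z+Bt+\sum_{j=1}^nt_j\big[W_j(z^j(t))-W_j(z)\big].
\]
Each term of the sum is a product of two Lipschitz functions of $t$ that vanish at $0$. So the sum has Lipschitz constant $O(\rho)$ on the ball $\|t\|\le\rho$. By the contraction mapping theorem, $t\mapsto g_t(z)$ has a continuous inverse $z'\mapsto t(z')$ on a neighborhood of $z$. Take $\sigma(z')=g_{t(z')}$.
\end{proof}

\begin{lemma}\label{lem:global}
Suppose $\cG$ acts transitively on a cell $C$, and let $y\in C$. There is a continuous $\sigma:C\to\cG$ such that $\sigma(y)=\id$ and $\sigma(z)$ sends $y$ to $z$. The stabilizer $\Gamma=\{g\in\cG:g(y)=y\}$ is connected.
\end{lemma}

\begin{proof}[Proof of lemma \ref{lem:global}]
By lemma \ref{lem:section} and transitivity, each $z\in C$ has a local section $\sigma_z$. If $h(y)=z$, the map $(z',\gamma)\mapsto\sigma_z(z')\circ h\circ\gamma$, with $\gamma\in\Gamma$, is a local trivialization of the map $g\mapsto g(y)$ from $\cG$ to $C$. So this map is a principal $\Gamma$-bundle. A fibre bundle over a convex open subset of Euclidean space is trivial (Steenrod 1951, corollary 11.6). Hence it has a continuous section $\sigma$ on all of $C$. Composing on the right with $\sigma(y)^{-1}$ gives $\sigma(y)=\id$. Finally, $g\mapsto\sigma(g(y))^{-1}\circ g$ maps the connected group $\cG$ continuously onto $\Gamma$.
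\end{proof}

\begin{proof}[Proof of proposition \ref{prop:group}]
We prove transitivity on $n$-cells by induction. A $0$-cell is a single point, for which transitivity and lemma \ref{lem:global} are trivial. Let $n\ge1$, and assume transitivity on all cells of smaller dimension. Let $C$ be an $n$-cell with gaps $I_1,\ldots,I_n$. By lemma \ref{lem:section}, $C$ contains an open orbit. Suppose this orbit is not all of $C$. Since $C$ is connected, the orbit has a boundary point $y\in C$, which does not belong to it. Let $O$ be the orbit of $y$. Then $O$ has empty interior. Otherwise it would be open, and so would meet the first orbit. We derive a contradiction.

\medskip
\textbf{Part 1.} We show that on $O$ each coordinate is a continuous function of the others. Fix $i$. Let $z_{-i}$ denote $z$ without its $i$th coordinate, and let $C_i$ be the cell containing $y_{-i}$. Let $\sigma_i$ and $\Gamma_i$ be given by lemma \ref{lem:global} for $C_i$ and $y_{-i}$. Since $\Gamma_i$ is connected, $\{\gamma(y_i):\gamma\in\Gamma_i\}$ is an interval. Suppose it contains a nonempty open interval $L$. Then
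\[
\{z\in C:\ \sigma_i(z_{-i})^{-1}(z_i)\in L\}
\]
is nonempty and open. Each of its points $z$ is the image of $y$ under $\sigma_i(z_{-i})\circ\gamma$ for some $\gamma\in\Gamma_i$. So this set lies in $O$, which is impossible. Hence $\Gamma_i$ fixes $y_i$.

If $z=g(y)$, then $\sigma_i(z_{-i})^{-1}\circ g\in\Gamma_i$, and so $z_i=\sigma_i(z_{-i})(y_i)$. Thus $O$ is the graph of the continuous function
\[
z_i=f_i(z_{-i})\equiv\sigma_i(z_{-i})(y_i),\qquad z_{-i}\in C_i.
\]

\medskip
\textbf{Part 2.} Suppose $n=1$. Then $O=\{y_1\}$. But $H(y_1)\ne0$ for some $H\in\cH$, so the maps \eqref{eq:segment} move $y_1$. This is a contradiction.

Suppose $n=2$. Then $f_2:I_1\to I_2$ is a bijection with inverse $f_1$. For each $z\in O$ there is a $W=W_{H,s}$ with $W(z_1)\ne0$. By \eqref{eq:segment}, $z+tW(z)\in O$ for all small $|t|$. So $f_2$ is affine near each point of $I_1$, and hence is affine. Since its graph is invariant, $f_2$ commutes with the generators \eqref{eq:generators}. Letting $s'\to0$ shows that it commutes with each $\id+sH$, so it is a link. Both gaps are chosen gaps, so $I_1=I_2$ and $f_2$ is the identity. This contradicts $y_1<y_2$.

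\medskip
\textbf{Part 3.} Suppose $n\ge3$. We show that there is an interval $J=[y_1,y_1+\delta]\subset I_1$, with $\delta>0$, such that
\begin{equation}\label{eq:rigid}
\text{any $g\in\cG$ that fixes $y_1,\ldots,y_n$ and $y_1+\delta$ is the identity on $J$.}
\end{equation}
Let $\Sigma=\{(z_1,z_2,z_3):(z_1,z_2,z_3,y_4,\ldots,y_n)\in O\}$. By part 1, any two entries of a triple in $\Sigma$ determine the third. Any two values near the corresponding entries of $(y_1,y_2,y_3)$ can be completed to a triple in $\Sigma$, and the completion is continuous. So for small $\delta$ and $a,b\in J$, we can define $r$, $r'$, $r''$, and $a*b$ in turn by requiring that
\begin{equation}\label{eq:triples}
(b,\,y_2,\,r),\qquad (y_1,\,r',\,r),\qquad (a,\,r',\,r''),\qquad (a*b,\,y_2,\,r'')
\end{equation}
all lie in $\Sigma$. The operation $*:J\times J\to I_1$ is continuous, and it satisfies $a*y_1=a$ and $y_1*b=b$. Reading \eqref{eq:triples} backwards shows that it is injective in each argument. For $a<a'$, the difference $a'*b-a*b$ is therefore never zero. It is continuous in $b$ and positive at $b=y_1$, so it is always positive. Thus $*$ is strictly increasing in its first argument, and likewise in its second.

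Let $g$ be as in \eqref{eq:rigid}. It maps $J$ onto $J$ and $\Sigma$ into $\Sigma$. Applying $g$ to the four triples in \eqref{eq:triples} gives
\[
g(a*b)=g(a)*g(b)\qquad\text{for } a,b\in J.
\]
Suppose $g$ is not the identity on $J$. Then it has fixed points $a<b$ in $J$ with no fixed point between them. Since $a*a<a*b<b*b$, there is a unique $c\in J$ with $c*c=a*b$, and $c\in(a,b)$. But
\[
g(c)*g(c)=g(c*c)=g(a*b)=a*b.
\]
So $g(c)=c$, a contradiction. This proves \eqref{eq:rigid}.

\medskip
\textbf{Part 4.} We show that \eqref{eq:rigid} is impossible. By lemma \ref{lem:section}, which does not use the induction hypothesis, there is a point $\zeta=(\zeta_1,\ldots,\zeta_{n+2})$ with a local section $\sigma$ and with all coordinates in $I_1$. Since $n\ge3$, $\cG$ is transitive on $2$-cells. So some element of $\cG$ sends $(\zeta_1,\zeta_{n+2})$ to $(y_1,y_1+\delta)$. Replacing $\zeta$ by its image, we may assume all coordinates of $\zeta$ lie in $J$. Consider the continuous map
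\[
\zeta'\ \mapsto\ \sigma(\zeta')\big(y_1,\ldots,y_n,\,y_1+\delta\big)
\]
from a neighborhood of $\zeta$ in $\R^{n+2}$ to $\R^{n+1}$. If $\zeta'$ and $\zeta''$ have the same image, then $\sigma(\zeta'')^{-1}\circ\sigma(\zeta')$ is the identity on $J$ by \eqref{eq:rigid}. It therefore fixes $\zeta$, and so $\zeta'=\zeta''$. Thus the map is injective. By invariance of domain, there is no continuous injection from a nonempty open subset of $\R^{n+2}$ into $\R^{n+1}$. This contradiction completes the induction.

\medskip
\textbf{Part 5.} Finally, let $g^*\in\cG_\cS$. Take finite sets that increase to a dense subset of $\Omega$. Since $g^*$ preserves cells, transitivity gives a $g_k\in\cG$ that agrees with $g^*$ on the $k$th set. Both maps respect $\cS$, so they also agree on $\cT$ and on the images of that set under all links. Hence $g_k\to g^*$ on a dense subset of $[0,1]$ containing $0$ and $1$. These maps are increasing and $g^*$ is continuous, so the convergence is uniform.
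\end{proof}

\end{document}
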